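# Feedforward Layers without Biases: How Many Activations Must a Gate Mix?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedforward network (FFN) layers in Llama-style language models have no biases. Neither does Mixture of Activations (MoA), the design of Wang et al. that mixes $K$ activations with token-dependent gates. Its existing theory adds biases, after which every model is universal at infinite width. We ask what the layer approximates without them. For normalized tokens in dimension $d$ and rectifiers such as ReLU, GELU and SiLU, the answer is governed by $K$. *Qualitatively*, static mixtures are never universal, two gated activations are universal in $L^p$, and uniform universality holds exactly when $K\ge d$. *Quantitatively*, for $K$ up to a fixed multiple of $d$, approximating 1-Lipschitz targets to $L^2$ error $\varepsilon$ requires a layer with Lipschitz constant
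$$\Theta\big(\sqrt{d/K}\;\varepsilon^{-2/(K-1)}\big),$$
with absolute constants. This lower bound holds at every width and for every router, and it covers mixtures of $K$ independent SwiGLU experts. MoA attains it with shared projections and linear gate logits.

## 1 Introduction

Wang et al. [1] compare three kinds of FFN: a fixed activation, a learnable static combination of activations (LA), and a token-dependent combination (MoA). They prove that these classes are strictly nested at every finite width. Their layers are defined without biases, but their theorems include biases, to avoid a possible loss of universality. With biases, all three classes are uniformly dense as the width grows [2].

Without biases, universality is indeed lost. ReLU, GELU and SiLU all satisfy $\sigma(t)-\sigma(-t)=t$. At any width, the odd part of a GELU layer is therefore linear, and the even part of a SwiGLU layer is quadratic. Static mixing preserves these constraints. A gate can treat $x$ and $-x$ differently, so it might remove them.

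We ask whether gates can replace biases, and how many activations this takes. **Our contributions** are as follows.

- We prove a **separation at infinite width**. For rectifier dictionaries, neither static mixing nor a single gated activation is universal in $L^2$, but two gated activations are.
- We find the **exact threshold for uniform universality**, $K=d$. Below it, no nonnegative router succeeds, even a discontinuous one tailored to the target.
- We determine the **cost of a small dictionary**, jointly in dimension, dictionary size and accuracy. Arbitrary routers and independent experts improve it by at most a constant factor.
- We treat **dictionaries containing $\mathrm{ReLU}^2$ or $\tanh$**. For the Type-I dictionary selected in the experiments of [1], on the domain used in their theory, MoA is universal in $L^p$ and LA is not.

## 2 Related Works

**Bias-free networks.** The parity obstruction for ungated ReLU layers is known [3, 4, 5]. Arefin et al. [6] use the identity $\sigma(t)-\sigma(-t)=t$ to build polynomials from gated linear units. *In contrast*, we determine how much of the obstruction survives routing.

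**Mixture models.** Universality theorems for mixtures of experts (MoE), such as [7], let the number of experts grow. The witnesses separating MoA from LA in [1] each use a single gated term, so they do not measure the effect of dictionary size. *Here*, the number of components is fixed and their width is unlimited.

**Robustness and topology.** Bubeck and Sellke [8] give Lipschitz lower bounds that weaken as parameters are added. Borsuk's theorem was applied to nonlinear approximation, in function space, in [9]. Our tube estimate is modeled on Gromov's waist inequality [10], and our counting argument follows Warren [11] and Maiorov [12]. Our construction adapts the ridgelet formula [13]. Reading several functions from one weight distribution through different activations is an idea from [14]. *Unlike* the bounds in [8, 9], ours do not depend on the parameter count.

*We know of no earlier result* on the number of bias-free activations or experts needed for universality.

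## 3 Method

**Notations.** Let $d\ge2$. Tokens lie on the unit sphere $S\subset\mathbb R^d$, with uniform probability measure $\mu$. This models RMS-normalized inputs, whose scale can be absorbed into the weights. Layers and targets map $S$ to $\mathbb R^d$. Norms $|\cdot|$ and Lipschitz constants are Euclidean, and $\|f\|_{\mathcal W^{1,\infty}}=\sup|f|+\operatorname{Lip}(f)$.

### 3.1 Standard FFN

A *rectifier* is a Lipschitz function $\sigma$, continuously differentiable away from $0$, such that $\sigma(t)-\sigma(-t)=\gamma t$ for some $\gamma>0$. Examples are ReLU, LeakyReLU, GELU and $\mathrm{Swish}_\beta(t)=t\,\mathrm{sigmoid}(\beta t)$, with $\mathrm{Swish}_1=\mathrm{SiLU}$.

A dictionary $\mathcal K=\{\sigma_1,\dots,\sigma_K\}$ is *independent* if no nontrivial combination of its members is affine. ReLU, GELU and any number of Swish functions with distinct $\beta>0$ form such a dictionary. Indeed, only ReLU has a kink, the largest $\beta$ gives a complex pole shared by no other member, and GELU is not affine.

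Activation $\sigma_c$ defines the layer
$$F_c(x)=W_2\,\sigma_c(W_1x)\quad\textbf{(Type I)},\qquad F_c(x)=W_3\big(\sigma_c(W_1x)\odot W_2x\big)\quad\textbf{(Type II)}.$$
Type II includes ReGLU, GEGLU and SwiGLU.

Let $j\in\{1,2\}$ be the type, let $\tau=(-1)^{j+1}$, and let $\mathcal P$ be the space of homogeneous polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree $j$. Then
$$F_c(x)-\tau F_c(-x)=P_c(x),\qquad P_c\in\mathcal P, \tag{1}$$
where $P_c(x)$ is $\gamma_cW_2W_1x$ or $\gamma_cW_3(W_1x\odot W_2x)$.

### 3.2 Static and Token-Adaptive Hybrids

A hybrid layer with *router* $\pi:S\to\mathbb R^K$ is
$$f(x)=\sum_{c=1}^K\pi_c(x)F_c(x).$$
In LA the router is constant. In MoA it is the sigmoid or the softmax of the logits $u_c^\top x$. For Type II, these are the quadratic variants of [1], restricted to pairs with one identity branch.

## 4 Theory

**Function classes.** Each class below includes all finite widths.

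| Class | Weights of $F_1,\dots,F_K$ | Router |
|---|---|---|
| $\mathcal F_{\rm LA}$ | shared | constant |
| $\mathcal F_{\rm MoA}$ | shared | sigmoid or softmax of linear logits |
| $\mathcal F_{+}$ | shared | any map $S\to[0,\infty)^K$ |
| $\mathcal F_{\rm MoE}$ | separate | any map $S\to\mathbb R^K$ |

In $\mathcal F_{\rm MoE}$ the $K$ rectifiers are arbitrary and may repeat. Thus $\mathcal F_{\rm MoA}\subset\mathcal F_+\subset\mathcal F_{\rm MoE}$, and the last class includes $\tanh$ gates and sparsely routed SwiGLU experts. Both theorems below hold for either type and for either choice of MoA gate.

### 4.1 Expressive Separation at Infinite Width

**Theorem 4.1 (Hierarchy in the dictionary size).** Let $\mathcal K$ be an independent dictionary of $K$ rectifiers.

- **(a)** Every component of every $f\in\mathcal F_{\rm LA}$ is orthogonal to the spherical harmonics of degrees $j+2,j+4,\dots$. If $K=1$, then $\mathcal F_+$ is not dense in $L^2$ either.
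- **(b)** If $K\ge2$, then $\mathcal F_{\rm MoA}$ is dense in $L^p$ for $1\le p<\infty$.
- **(c)** If $K\ge d$, every $C^1$ target is a $\mathcal W^{1,\infty}$ limit of layers in $\mathcal F_{\rm MoA}$. If $K\le d-1$, some polynomial target is not a uniform limit of layers in $\mathcal F_+$.

The proof is in Appendix A.1.

**Main insight of the construction.** Consider Type I. Shared weights can give the $K$ channels unrelated even parts. Each of $K-1$ gates then multiplies one channel by an odd function of one coordinate. Together they produce every smooth map that vanishes near a subsphere of codimension $K-1$. When $K=d$, that subsphere is a single antipodal pair, which the linear term handles.

**Main insight of the obstruction.** On every great $(K-1)$-sphere, a continuous router gives proportional weights to some pair $x,-x$. At that pair the constraint (1) is back in force. The set of acceptable weights at each token is convex, so discontinuous routers do no better.

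### 4.2 The Cost of a Small Dictionary

For $2\le K<d$, a layer can be accurate on average although it must be inaccurate somewhere. It therefore has to vary quickly. Call a target $T$ *normalized* if $|T|\le1$ and $\operatorname{Lip}(T)\le1$, and define
$$\mathcal L(\mathcal F,\varepsilon)=\sup_{T\text{ normalized}}\ \inf\big\{\operatorname{Lip}(f): f\in\mathcal F,\ \|f-T\|_{L^2(\mu)}\le\varepsilon\big\}.$$

**Theorem 4.2 (Sharp accuracy–robustness law).** There are absolute constants $\kappa,C>0$ such that the following hold for every independent dictionary of $K$ rectifiers.

- **(a)** If $2\le K\le\kappa d$ and $0<\varepsilon\le\kappa$, then
$$\kappa\sqrt{d/K}\;\varepsilon^{-\frac2{K-1}}\ \le\ \mathcal L(\mathcal F_{\rm MoE},\varepsilon)\ \le\ \mathcal L(\mathcal F_{\rm MoA},\varepsilon)\ \le\ C\sqrt{d/K}\;\varepsilon^{-\frac2{K-1}}.$$
One normalized polynomial target of degree five witnesses the lower bound for all such $\varepsilon$. Its uniform distance from $\mathcal F_{\rm MoE}$ is at least $\kappa$.
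- **(b)** For fixed $d$ and any $2\le K\le d-1$, both $\mathcal L(\mathcal F_+,\varepsilon)$ and $\mathcal L(\mathcal F_{\rm MoA},\varepsilon)$ have exact order $\varepsilon^{-2/(K-1)}$ as $\varepsilon\to0$. For $K\ge d$, both are at most $1$.

The proof is in Appendix A.2. For example, in high dimension, mixing GELU and SiLU costs $\Theta(\sqrt d/\varepsilon^2)$. Adding ReLU lowers this to $\Theta(\sqrt d/\varepsilon)$.

**Main insight of the lower bound.** For a random quintic target, the set of large errors meets at least half of all great $(K-1)$-spheres. Up to a constant factor in the radius, such a set has neighborhoods as large as those of a subsphere of codimension $K-1$. An $L$-Lipschitz layer stays inaccurate on a neighborhood of radius about $1/L$.

### 4.3 Dictionaries beyond Rectifiers

The activations $\mathrm{ReLU}^2$ and $\tanh$ have nonpolynomial odd parts, so they can break parity without a gate. The first part below is the standard ridgelet argument, included to delimit the theorems.

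**Proposition 4.3.**

- **(a)** On $S$, a bias-free Type-I FFN is uniformly universal if its activation is continuous, grows at most polynomially, and has nonpolynomial even and odd parts.
- **(b)** On $[-1,1]^d$, take $\mathcal K=\{\mathrm{GELU},\mathrm{SiLU},\mathrm{ReLU}^2,\mathrm{LeakyReLU},\mathrm{ReLU}\}$. Bias-free Type-I MoA with sigmoid gates is dense in $L^p$ for $1\le p<\infty$. However, some nonzero smooth function is orthogonal to every bias-free Type-I LA network.

Part (a) applies to $\mathrm{GELU}+\tanh$ and to $\mathrm{GELU}+\mathrm{ReLU}^2$. By tying the two branches, it also applies to the unit $\mathrm{SiLU}(y)\,\mathrm{ReLU}(z)$. On normalized tokens, adding one static activation of the opposite parity thus gives the uniform universality that otherwise takes $d$ gated rectifiers.

## 5 Conclusion

Gates can replace biases in a rectifier layer. This takes two activations for approximation on average and $d$ activations for uniform approximation. In between, the dictionary size sets the optimal Lipschitz constant.

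These results concern one layer with antipodally symmetric inputs. They give no width bounds and do not explain the pre-training gains in [1]. For $\kappa d<K<d$, we have determined the exponent of $\varepsilon$ but not the dependence on $d$.

## Appendix A. Proofs

**Additional Notations.** A map $E$ is *symmetric* if $E(-x)=\tau E(x)$. Put $k=\min(K,d)-1$ and $x'=(x_1,\dots,x_k)$. Write $Z_\delta$ for the closed $\delta$-neighborhood of $Z$ in $S$.

For $K\le d-1$, let $U:\mathbb R^K\to\mathbb R^d$ be a uniformly random linear isometry, so that $\Sigma=U(S^k)$ is a random great $k$-sphere. A target $T$ is *$(\eta,p_0)$-hard* for a class if, for each $f$ in the class, $\sup_\Sigma|f-T|\ge\eta$ on an event of probability at least $p_0$.

We use the following standard facts.

- **(F1)** A continuous odd map $S^k\to S^k$ has odd degree (Borsuk). A continuous even map has even degree.
- **(F2)** The dimension of a semialgebraic set is unchanged by closure and does not increase under polynomial maps. It is at most the dimension of a projection plus the largest fiber dimension [15].
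- **(F3)** If $h$ is 1-Lipschitz on $S$, then $\mu(|h-\mathbb Eh|\ge t)\le2e^{-\kappa_0dt^2}$, with $\kappa_0>0$ absolute (Lévy).
- **(F4)** For $1\le k<d$, we have $\mu(|x'|\le\delta)\le(\delta\sqrt{ed/k})^k$ [16].
- **(F5)** Any $m\ge v$ polynomials of degree at most $r$ in $v$ real variables have at most $(8erm/v)^v$ sign patterns in $\{-,0,+\}^m$ [11, 17].
- **(F6)** An $r$-linear form on $\mathbb R^d$ with independent standard Gaussian coefficients has expected norm at most $C_r\sqrt d$ [18].

### A.1 Proofs in Section 4.1

#### A.1.1 The Construction

**Lemma A.1.** Let $E_1,\dots,E_K$ be smooth symmetric maps and let $P\in\mathcal P$. There is a sequence of shared weights along which $F_c\to E_c+\gamma_cP$ in $\mathcal W^{1,\infty}$ for every $c$.

*Proof.* Attainable tuples form a linear space, since neurons can be concatenated. We first treat Type I.

Let $\mathcal H$ consist of the real even Schwartz functions $h$ with $\hat h\in C_c^\infty(\mathbb R\setminus\{0\})$. Suppose that a combination of the $\sigma_c$ annihilates $\mathcal H$. Its even part has Fourier transform supported at $0$, so it is a Lipschitz polynomial. Its odd part is linear. The combination is therefore affine, hence trivial. It follows that for each $c$ there is $h\in\mathcal H$ with $\int h\sigma_{c'}=\delta_{cc'}$ for all $c'$.

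Define a real $\mathbb R^d$-valued Schwartz function $\varphi$ by
$$\hat\varphi(\xi)=\hat h(|\xi|)\,E_c(\xi/|\xi|).$$
For $x\in S$ and $t\in\mathbb R$, we have $\hat\varphi(tx)=\hat h(t)E_c(x)$. Hence the image of $\varphi(w)\,dw$ under $w\mapsto w^\top x$ has density $h(\cdot)E_c(x)$, and
$$\int\varphi(w)\,\sigma_{c'}(w^\top x)\,dw=\delta_{cc'}E_c(x). \tag{2}$$

Truncated Riemann sums for (2) are finite networks with shared weights, and they converge uniformly. Their gradients converge in $L^\infty$ as well. Indeed, $\sigma_{c'}'$ is bounded and is continuous away from $0$, while within any ball the slab $|w^\top x|\le t$ has volume $O(t)$, uniformly in $x$.

Sums of the pairs $a\sigma_c(w^\top x)-a\sigma_c(-w^\top x)=\gamma_c\,a\,w^\top x$ supply $\gamma_cP$.

For Type II, write $E_c=\sum_\ell x_\ell\,(x_\ell E_c)$, where each $x_\ell E_c$ is even. Write also $P=\sum_\ell x_\ell A_\ell x$. Apply the Type-I case for each $\ell$, with $x_\ell$ on the linear branch. ∎

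Fix the gates by letting $u_c$ be the $c$-th coordinate vector for $c\le k$, and $u_c=0$ otherwise. The resulting MoA layers form a linear space. Let $\mathcal M$ be its $\mathcal W^{1,\infty}$ closure.

**Lemma A.2.** If $K\ge2$, then $\mathcal M$ contains every smooth map vanishing near $\{x'=0\}$. If $K\ge d$, it contains every $C^1$ map.

*Proof.* Put $D=1$ for sigmoid gates and $D=\sum_ce^{u_c^\top x}$ for softmax gates. Then
$$D\pi_c=A(x_c)+x_cB(x_c)\quad(c\le k),\qquad D\pi_c=A(0)\quad(c>k).$$
Here $(A,B)$ is $\big(\tfrac12,\tfrac{\tanh(t/2)}{2t}\big)$ or $\big(\cosh t,\tfrac{\sinh t}{t}\big)$, respectively. In both cases $A$ and $B$ are smooth, even and positive.

Let $\mathcal V$ consist of the maps $E+\sum_{c\le k}x_cG_c$, with $E$ smooth and symmetric and each $G_c$ smooth. We claim that $\mathcal V\subset D\mathcal M$. We may assume that $G_c$ is symmetric, because $x_c$ times its other parity component can be absorbed into $E$. Now apply Lemma A.1 with $P=0$,
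$$E_c=\frac{G_c}{B(x_c)}\quad(c\le k),\qquad E_K=\frac{E-\sum_{c\le k}A(x_c)E_c}{A(0)},$$
and all other $E_c=0$. This proves the claim.

If a smooth $g$ vanishes near $\{x'=0\}$, then $Dg=\sum_{c\le k}x_c\,(x_cDg/|x'|^2)\in\mathcal V$. Thus $g\in\mathcal M$.

Now let $K\ge d$, so that $k=d-1$. The function $\Gamma=D\sum_c\gamma_c\pi_c$ is smooth and positive, and it depends only on $x'$. For $v\in\mathbb R^d$, Lemma A.1 gives $\Gamma(x')x_d^jv\in D\mathcal M$. Taylor's formula gives $(\Gamma(x')-\Gamma(0))x_d^jv\in\mathcal V$. Hence $x_d^jv\in D\mathcal M$.

Every monomial involving $x'$ lies in $\mathcal V$. Since $1-x_d^2=|x'|^2$, each $x_d^rv$ is congruent modulo $\mathcal V$ to $x_dv$ or $x_d^2v$. One of these is $x_d^jv$, and the other is symmetric. So $D\mathcal M$ contains all polynomials. It is closed, so it contains all $C^1$ maps, and the same holds for $\mathcal M$. ∎

#### A.1.2 The Obstruction

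**Lemma A.3.** Let $f\in\mathcal F_{\rm MoE}$, let $T$ be continuous, and let $\Sigma$ be any great $(K-1)$-sphere. If $\sup_\Sigma|f-T|<\eta$, there are $x\in\Sigma$, $\lambda\in\mathbb R^K$ and $a,b\in\mathbb R$ with $|a|+|b|=1$ such that
$$\Big|aT(x)-\tau bT(-x)-\sum_c\lambda_cP_c(x)\Big|<\eta. \tag{3}$$
If the router is nonnegative, we may take $a,b\ge0$.

*Proof.* For each $x\in\Sigma$, the constant weight vector $\pi(x)$ has error below $\eta$ on a neighborhood of $x$. Glue finitely many of these vectors with a partition of unity. By convexity, the resulting continuous router has error below $\eta$ on $\Sigma$. It is nonnegative if $\pi$ is. We may therefore assume that $\pi$ is continuous on $\Sigma$.

We claim that $\pi(x)$ and $\pi(-x)$ are linearly dependent for some $x\in\Sigma$. This is trivial for $K=1$. If it failed for some $K\ge2$, the even and odd parts of $\pi$ would be independent everywhere. Linear interpolation would then be a homotopy between them in $\mathbb R^K\setminus\{0\}$, contradicting (F1).

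Choose $a,b$ with $|a|+|b|=1$ and $a\pi(x)=b\pi(-x)=:\lambda$. For a nonnegative router they can be chosen nonnegative. By (1),
$$af(x)-\tau bf(-x)=\sum_c\lambda_cP_c(x),$$
which gives (3). ∎

**Lemma A.4.** If $K\le d-1$, some normalized polynomial target is $(\eta,p_0)$-hard for $\mathcal F_+$, for some $\eta,p_0>0$.

*Proof.* Let $N=\dim\mathcal P+1$, and let $\mathcal T$ be the space of homogeneous polynomial maps of degree $2N+j$. Its members take arbitrary prescribed values at any $N$ pairwise nonproportional points, as products of linear forms show. Let $\mathcal B$ be the closure of
$$\big\{(x_i,\lambda_iP(x_i))_{i\le N}:\ x_i\in S,\ \lambda_i\in\mathbb R,\ P\in\mathcal P\big\}.$$
By (F2), $\dim\mathcal B\le Nd+N-1$.

Call $(T,n_1,\dots,n_N)\in\mathcal T\times S^N$ *exceptional* if $(x_i,T(x_i))_{i\le N}\in\mathcal B$ for some pairwise nonproportional $x_i\in S$ with $x_i\perp n_i$. Over each such point of $\mathcal B$, the choices of $T$ and the $n_i$ have dimension $\dim\mathcal T-Nd+N(d-2)$. The exceptional set thus has dimension at most $\dim\mathcal T+N(d-1)-1$, so it is null.

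We can therefore fix $T$ and $n_1,\dots,n_{Nd}\in S$ such that any $d$ of the $n_i$ are independent and no $N$ of them are exceptional with $T$. We claim that, for some $\eta>0$, every $P\in\mathcal P$ admits an index $i$ with
$$\operatorname{dist}\big(T(x),\mathbb RP(x)\big)\ge\eta\quad\text{for all }x\in S\text{ with }|n_i^\top x|\le\eta. \tag{4}$$
Otherwise, take counterexamples with $\eta\to0$ and pass to a subsequence along which the $Nd$ violating points converge to points $x_i\perp n_i$. A line is orthogonal to at most $d-1$ of the $n_i$, so some $N$ of the limits are pairwise nonproportional. Their tuple $(x_i,T(x_i))$ lies in $\mathcal B$, a contradiction.

Now let $f\in\mathcal F_+$. Shared weights give $P_c=\gamma_cP$ for a single $P$. Since $K\le d-1$, the sphere $\Sigma$ lies in the slab of (4) with a probability $p_0>0$ that does not depend on $i$. For $a,b\ge0$ with $a+b=1$, parity gives $aT(x)-\tau bT(-x)=T(x)$. On that event, (4) rules out (3), so $\sup_\Sigma|f-T|\ge\eta$. Finally, rescale $T$ and $\eta$ to make $T$ normalized. ∎

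#### A.1.3 Proof of Theorem 4.1

Let $Y$ be a spherical harmonic of degree $j+2,j+4,\dots$, and let $f\in\mathcal F_{\rm LA}$. Then
$$2\int fY\,d\mu=\int\big(f(x)-\tau f(-x)\big)Y(x)\,d\mu=0,$$
because the bracket is a polynomial of degree at most $j$ by (1). If $K=1$, then $\Sigma$ is a random antipodal pair, and Lemma A.4 gives $\|f-T\|_{L^2}^2\ge p_0\eta^2/2$ for every measurable $f\in\mathcal F_+$. This proves (a).

Part (b) follows from Lemma A.2, since $\{x'=0\}$ is closed and null. Part (c) combines Lemmas A.2 and A.4. ∎

### A.2 Proofs in Section 4.2

#### A.2.1 Sets That Meet Many Great Spheres

**Lemma A.5.** Let $1\le k\le d-2$. If a closed set $Z\subset S$ meets $\Sigma$ with probability at least $p_0>0$, then for every $\delta>0$,
$$\mu(Z_\delta)\ge\min\Big\{\tfrac12,\ \big(\kappa_1\delta\sqrt{d/k}\big)^k\Big\},$$
where $\kappa_1>0$ depends only on $p_0$.

*Proof.* Put $\rho=\delta\sqrt{d/k}$, and first assume $\rho\le1$. Choose a smooth $\psi:S\to[0,1]$, equal to $1$ on $Z$ and supported in $Z_\delta$, with $|\nabla\psi|\le2/\delta$. Let $\Psi=\psi\circ U$, let $\nu$ be the uniform probability measure on $S^k$, and set
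$$I=\int_{S^k}\big(\Psi+(\rho|\nabla\Psi|)^{2k}\big)\,d\nu .$$

*Lower bound on $I$.* Suppose that $U\theta_0\in Z$. Let $g(t)$, for $0\le t\le\rho$, be the restriction of $\Psi$ to a unit-speed geodesic from $\theta_0$. Either $g\ge\frac12$ throughout, or $\int_0^\rho|g'|\ge\frac12$. In the second case, Hölder's inequality gives
$$2^{-2k}\le\int_0^\rho|g'|^{2k}t^{k-1}dt\,\Big(\int_0^\rho t^{-\frac{k-1}{2k-1}}dt\Big)^{2k-1}\le2^{2k}\rho^k\int_0^\rho|g'|^{2k}t^{k-1}dt.$$
In both cases,
$$\int_0^\rho\big(g+(\rho|g'|)^{2k}\big)t^{k-1}dt\ge(\rho/16)^k.$$
In polar coordinates about $\theta_0$, the radial density of $\nu$ is at least $(t/2)^{k-1}/\pi$ for $t\le1$. Hence $I\ge(\rho/64)^k$ whenever $\Sigma$ meets $Z$.

*Upper bound on $\mathbb EI$.* For fixed $\theta$, the point $x=U\theta$ is uniform on $S$. Given $x$, the tangent space of $\Sigma$ is a uniform $k$-dimensional subspace of $x^\perp$. The length of the projection of a unit vector of $x^\perp$ onto it has $2k$-th moment
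$$\prod_{i=0}^{k-1}\frac{k+2i}{d-1+2i}\le(6k/d)^k.$$
Thus $\mathbb EI\le(1+24^k)\mu(Z_\delta)$. Combining the two bounds,
$$\mu(Z_\delta)\ge p_0(\rho/1600)^k\qquad(\rho\le1). \tag{5}$$

Apply (F3) to $h=\operatorname{dist}(\cdot,Z)$. By (5) at $\rho=1$, we get $\mathbb Eh\le C'\sqrt{k/d}$, where $C'\ge1$ depends only on $p_0$. Markov's inequality gives $\mu(Z_\delta)\ge\frac12$ for $\rho\ge2C'$. For $1\le\rho\le2C'$, use (5) at $\rho=1$. The lemma follows with $\kappa_1=p_0/(3200C')$. ∎

#### A.2.2 A Hard Target with Absolute Constants

**Lemma A.6.** There are absolute constants $\kappa_2,\eta_0>0$ such that, whenever $1\le K\le\kappa_2d$, some normalized polynomial target of degree five is $(\eta_0,\frac12)$-hard for $\mathcal F_{\rm MoE}$.

*Proof.* Below, $C$ denotes absolute constants. Taking $\kappa_2$ small also ensures that $d$ is large.

For $x\in S$ and $\alpha$ on the unit circle $S^1$, let
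$$\phi(x,\alpha)=(\alpha_1x^{\otimes4},\alpha_2x^{\otimes5}),\qquad T_\alpha(x)=d^{-1/2}G\phi(x,\alpha),$$
where $G$ is a standard Gaussian matrix with $d$ rows. Note that $|\phi|=1$. Put $T=T_{(1,0)}+T_{(0,1)}$. By (F6), there is an absolute $C_0$ such that the following event $\mathcal E$ has probability at least $\frac12$: both $T$ and $(x,\alpha)\mapsto T_\alpha(x)$ are bounded by $C_0$ and are $C_0$-Lipschitz.

Set $\eta=10^{-3}$. Say that $P_1,\dots,P_K\in\mathcal P$ *fit* $U$ if, for some $\theta\in S^k$, $\alpha\in S^1$ and $\lambda\in\mathbb R^K$,
$$|T_\alpha(U\theta)-y|<\eta,\qquad y=\sum_c\lambda_cP_c(U\theta).$$
Inequality (3) implies a fit, after division by the length of $(a-\tau b,\,a+\tau b)$, which is at least $1$. It therefore suffices to find $G\in\mathcal E$ for which every tuple fits $U$ with probability at most $\frac12$. Then $T/C_0$ proves the lemma, with $\eta_0=\eta/C_0$.

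Suppose that no such $G$ exists. Take $M=d^3$ independent copies $U_1,\dots,U_M$ of $U$, independent of $G$. Let $\mathcal A$ be the event that $\mathcal E$ holds and some tuple fits every $U_i$. Then
$$\mathbb P(\mathcal A)\ge2^{-M-1}. \tag{6}$$
We contradict this in three steps.

*Step 1: many feature vectors are far from the span of their predecessors.* Fix an $(\eta/C_0)$-net of $S^k\times S^1$ with at most $C^K$ points. For a sequence $(\theta_i,\alpha_i)_{i\le M}$ of net points, put $\phi_i=\phi(U_i\theta_i,\alpha_i)$. Let $\Pi_i$ project onto the span of $\phi_1,\dots,\phi_{i-1}$. Call $i$ *fresh* if $|\Pi_i\phi_i|\le\frac12$.

Condition on $U_1,\dots,U_{i-1}$. With $x,\tilde x$ independent and uniform on $S$, Cauchy–Schwarz gives
$$\mathbb E|\Pi_i\phi_i|^2\le\sqrt M\,\big\|\mathbb E\phi_i\phi_i^\top\big\|_F\le\big(M\,\mathbb E(x^\top\tilde x)^8\big)^{1/2}\le\sqrt{105/d}.$$
The function $x\mapsto|\Pi_i\phi(x,\alpha_i)|$ is 5-Lipschitz. By (F3), index $i$ fails to be fresh with conditional probability at most $e^{-\kappa_3d}$, for an absolute $\kappa_3>0$. So, except with probability $C^{KM}2^Me^{-\kappa_3dM/2}$, every net sequence has at least $M/2$ fresh indices. Fix $U_1,\dots,U_M$ with this property.

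*Step 2: there are few rounded outputs.* Consider all possible vectors $y_i=\sum_c\lambda_{ic}P_c(U_i\theta_i)$, with the $\theta_i$ now unrestricted. Their coordinates are polynomials of degree at most four in the $\theta_i$, the $\lambda_i$ and the coefficients of the $P_c$. These are at most $3KM$ variables.

Let $R=2(C_0+1)$. Round each $\sqrt d\,y_{i\ell}$ down to a point $z_{i\ell}$ of the grid $\eta\mathbb Z\cap[-R-1,R+1]$, using the lowest grid point for values below it. The array $z$ is determined by the signs of at most $CMd$ polynomials. By (F5), it belongs to a list of at most $(Cd/K)^{3KM}$ arrays. This list does not depend on $G$.

*Step 3: each rounded output is unlikely.* On $\mathcal A$, move each fitting pair $(\theta_i,\alpha_i)$ to the net, leaving $y_i$ unchanged. Then
$$|G\phi_i-\sqrt d\,y_i|\le2\eta\sqrt d,\qquad |y_i|\le R/2.$$
At most $d/4$ coordinates of $G\phi_i-\sqrt d\,y_i$ exceed $4\eta$ in absolute value, and at most $d/4$ coordinates of $\sqrt d\,y_i$ exceed $R$. So, for every $i$, at least $d/2$ coordinates of $G\phi_i$ lie within $5\eta$ of those of $z_i$.

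Fix a net sequence and an array $z$. Let $i$ be fresh, and condition on $G\phi_1,\dots,G\phi_{i-1}$. The coordinates of $G\phi_i$ are then independent Gaussians of variance at least $\frac34$. The event just described for index $i$ has conditional probability at most $2^d(8\eta)^{d/2}\le e^{-d}$. A union bound gives
$$\mathbb P(\mathcal A)\le C^{KM}\Big(2^Me^{-\kappa_3dM/2}+(Cd/K)^{3KM}e^{-dM/2}\Big).$$
For $K/d$ below an absolute constant, this contradicts (6). ∎

#### A.2.3 Proof of Theorem 4.2

*Upper bounds.* Let $T$ be normalized and let $2\le K\le d-1$. Put
$$\delta=\sqrt{k/(ed)}\,(\varepsilon/2)^{2/k},\qquad g=\min\{1,(2|x'|/\delta-1)_+\}\,T.$$
Then $g$ vanishes near $\{x'=0\}$ and $\operatorname{Lip}(g)\le1+2/\delta$. By (F4), $\|g-T\|_{L^2}\le\varepsilon/2$.

Averaging over small rotations smooths $g$ with arbitrarily small uniform error. It preserves the Lipschitz bound and the vanishing near $\{x'=0\}$. Lemma A.2 now gives $f\in\mathcal F_{\rm MoA}$ with $\|f-T\|_{L^2}\le\varepsilon$ and
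$$\operatorname{Lip}(f)\le2+2/\delta\le C\sqrt{d/K}\;\varepsilon^{-2/k}\qquad(\varepsilon\le1).$$
For $K\ge d$, smooth $T$ itself and apply Lemma A.2 to get $\mathcal L\le1$.

*Lower bounds.* Let $T$ be normalized and $(\eta,p_0)$-hard for the class, with $\eta\le1$. Suppose that an $L$-Lipschitz layer $f$ in the class has $L^2$ error at most $\varepsilon\le\eta/3$.

The closed set $Z=\{|f-T|\ge\eta\}$ meets $\Sigma$ with probability at least $p_0$. For $\delta=\eta/(2L+2)$, we have $|f-T|\ge\eta/2$ on $Z_\delta$. Hence $\mu(Z_\delta)\le4\varepsilon^2/\eta^2<\frac12$, and Lemma A.5 gives
$$L+1\ge\frac{\kappa_1\eta^3}{8}\sqrt{d/k}\;\varepsilon^{-2/k}. \tag{7}$$

For (a), use the target of Lemma A.6, for which $\eta$ and $p_0$ are absolute. If $\kappa$ is small enough, the right side of (7) is at least $2$, so $L$ is at least half of it. The uniform gap follows directly from hardness. For (b), use the target of Lemma A.4 and let $\varepsilon\to0$. ∎

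### A.3 Proof of Proposition 4.3

**(a)** The argument for (2) uses only that the even part of the activation is a nonpolynomial tempered function. It represents every smooth even map. Taking both $h$ and the represented map odd, it likewise represents every smooth odd map. In both cases, truncated Riemann sums converge uniformly on $S$.

**(b)** Every LA network is an even function plus positively homogeneous functions of degrees one and two. Choose a nonzero $\chi\in C_c^\infty(0,1)$ with $\int\chi(r)r^{d+1}dr=\int\chi(r)r^{d+2}dr=0$. Then $x_1\chi(|x|)$ is orthogonal to all these functions.

For MoA, give GELU the logit $x_1$ and every other activation the logit $0$. With these gates fixed, the class is a linear space, and it suffices to treat scalar outputs. By Hahn–Banach, we must show that an integrable $g$ annihilating the class is zero.

Let $g_1$ and $g_2$ be the even parts of $g\,\mathrm{sigmoid}(x_1)$ and $g/2$. The even parts of GELU and SiLU are
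$$\tfrac t2\operatorname{erf}(t/\sqrt2)=\sum_{n\ge1}a_nt^{2n},\qquad \tfrac t2\tanh(t/2)=\sum_{n\ge1}b_nt^{2n}.$$
All these coefficients are nonzero, with $|a_n|^{1/n}\to0$ and $|b_n|^{1/n}\to\pi^{-2}$.

Fix $w\ne0$, and add the annihilation identities for the weights $rw$ and $-rw$, with $r>0$ small. The other three activations contribute only multiples of $r$ and $r^2$. Comparing coefficients gives
$$a_nm_{1,n}+b_nm_{2,n}=0\quad(n\ge2),\qquad m_{i,n}=\int g_i(x)(w^\top x)^{2n}dx.$$
Since $m_{1,n}$ grows at most exponentially, $|m_{2,n}|^{1/n}\to0$.

The image of $g_2\,dx$ under $x\mapsto w^\top x$ is even, compactly supported and absolutely continuous. By the decay of its moments, its Cauchy transform extends holomorphically to $\mathbb C\setminus\{0\}$. By Stieltjes inversion, this measure is supported at $0$, so it vanishes. Then $m_{1,n}=0$ for $n\ge2$, and the same argument applies to $g_1$.

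As $w$ was arbitrary, Fourier uniqueness gives $g_1=g_2=0$. From $g_2=0$, the function $g$ is odd. Then $g_1=\frac12\tanh(x_1/2)\,g$, so $g=0$. ∎
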